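\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Condition}[Theorem]{Condition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\tp}{\tilde\psi}

\title{Boundary Bias in Nonparametric Bayesian\\ Inference for X-ray Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on a simple Riemannian domain in $\R^d$ is observed in Gaussian white noise through an injective geodesic X-ray transform, with any attenuation supported in the interior. Monard, Nickl and Paternain proved a Bernstein--von Mises theorem for its smooth linear functionals, using a Gaussian prior divided by the square root of the distance to the boundary. We determine what happens without this weight. Take a Mat\'ern prior of any order $s>d/2$ whose amplitude is rescaled in the standard way, estimated by marginal likelihood, or given one of the usual hyperpriors. Then the theorem fails for generic $C^\infty$ signals and functionals. For $d=2$ the limit is a Gaussian law with an explicit shift, and the limiting coverage of credible intervals can be any positive number below the nominal level. For $d\ge3$ the posterior misses the parametric rate and the coverage tends to zero. With the weight, the theorem survives both data-driven choices for every non-zero signal. We also show that on the ball no fixed stationary Gaussian prior is valid for all continuous signals. The main analytic result is the exact leading term of the bias of the Tikhonov regulariser. It is a boundary integral with the constant $\frac12\tan\frac{\pi}{2s+1}$, found by solving a non-local half-line problem with the double sine function.
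\end{abstract}

\section{Introduction}

In tomography one measures integrals of an unknown function $f$ along rays that cross a body $M\subset\R^d$. If the medium bends the rays into geodesics and attenuates them with coefficient $a$, the measurement along a unit speed geodesic $x(t)$, $0\le t\le L$, between boundary points is
\[
I_af=\int_0^L f(x(t))\,e^{\int_0^ta(x(t'))dt'}\,dt .
\]
The flat disc with $a=0$ gives the Radon transform. Noise is modelled by
\begin{equation}\label{model}
Y=I_af+\eps\mathbb W,
\end{equation}
where $\mathbb W$ is a Gaussian white noise on the space of geodesics.

Monard, Nickl and Paternain \cite{MNP} showed that Bayesian inference on $\langle f,\psi\rangle$, $\psi\in C^\infty(M)$, can be efficient in this model. They discovered that the least favourable direction $\tp=(I_a^*I_a)^{-1}\psi$ grows like $d_M^{-1/2}$, where $d_M$ is the distance to $\partial M$. Their Bernstein--von Mises theorem is accordingly for priors $d_M^{-1/2}G$, with $G$ a standard Gaussian process. Draws from such a prior are unbounded, whereas most images are bounded and many vanish near $\partial M$. One might therefore hope that the weight is only a device of the proof, and that it can be dropped when the signal is smooth.

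We show that it cannot be dropped once the amplitude of the prior is tuned in any of the usual ways. The simplest instance is the Euclidean unit ball in $\R^3$, with prior covariance $\tau^2e^{-|x-y|}$ and a gamma hyperprior on $\tau^{-2}$. Let the true signal be the constant $1$. Its total mass can be estimated at the rate $\eps$, but the posterior underestimates it by a positive multiple of $\eps^{7/8}$, and the coverage of credible intervals tends to zero.

For generic smooth signals and functionals on a simple domain, a tuned Mat\'ern prior of order $s$ has a bias of exact order
\[
\eps^{(2s+3)/(2s+1+d)} .
\]
Thus $d=2$ is the critical dimension whatever the value of $s$, and there we compute the shifted Gaussian limit (Theorem \ref{main}). For the Radon transform and non-integer $s$, the failure occurs even for some $f$ and $\psi$ supported in an arbitrarily small interior ball. The weighted priors of \cite{MNP}, on the other hand, remain valid when their amplitude is learned from the data (Theorem \ref{weighted}). At a fixed amplitude the weight is needed for rougher signals: on the ball, neither a different stationary covariance nor a weaker power of $d_M$ can replace it (Theorem \ref{stationary}).

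The theorem of \cite{MNP} was extended to general linear problems in \cite{GK}, under the assumption that $\tp$ lies in the reproducing kernel Hilbert space (RKHS) of the prior. Rescaled Mat\'ern priors satisfy a Bernstein--von Mises theorem for the non-Abelian transform on the disc \cite{MNP2}, but with a different measure on geodesics, for which $\tp$ is smooth. Sharp conditions for priors diagonal in the singular basis are in \cite{KVZ}, and adaptive theorems for diagonal priors in \cite{Ray}. Semi-parametric bias was exhibited in \cite{C,RR,CR}, in examples built from functions of finite smoothness. In \cite{NP} the theorem fails for smooth functionals because the information bound is infinite. Here signal and functional are smooth, the bound is finite, and the bias is created by the boundary.

That penalised estimators have a boundary bias goes back to \cite{RiRo}; see \cite{TZ} for recent bounds for functionals of kernel ridge regression. Our treatment of the marginal likelihood follows the score analysis of \cite{SVZ}. The main new step is an exact asymptotic formula for the bias (Theorem \ref{bias}). The prior and the information operator are both non-local and do not commute. We reduce the problem by convex duality to the half-line and solve it there with the double sine function, which was used for a different half-line problem, the spectral theory of killed stable processes, in \cite{KK}.

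Section \ref{sbias} contains the bias formula, Section \ref{sprior} the priors, and Section \ref{spost} the statistical results. These are proved in Section \ref{pstat}, and the bias formula in Section \ref{pbias}.

\section{Main results}

\subsection{Geodesic X-ray transforms and the bias of the Tikhonov regulariser}\label{sbias}

A metric is \emph{simple} if it is non-trapping, has no conjugate points and makes the boundary strictly convex. The following is assumed throughout.

\begin{Condition}\label{geo}
$M\subset\R^d$, $d\ge2$, is a smooth compact domain with a simple metric $g$. The attenuation $a\in C^\infty(M)$ is supported in the interior $M^\circ$, and $I_a$ is injective on $C^\infty(M)$.
\end{Condition}

Injectivity is automatic if $a=0$ or $d=2$; see \cite{MNP}. Geodesics are parametrised by the set $\partial_+SM$ of inward unit vectors $(x,v)$ at the boundary. It carries the measure $d\mu=|\langle v,\nu\rangle_g|\,dx\,dv$, where $\nu$ is the unit normal for $g$. We write $\langle\cdot,\cdot\rangle_\mu$ for the inner product of $L^2_\mu(\partial_+SM)$, $\langle\cdot,\cdot\rangle$ for that of $L^2(M,g)$, and $(\cdot,\cdot)$ for the Lebesgue pairing on $\R^d$. The function $d_M\in C^\infty(M)$ is positive on $M^\circ$ and equals the $g$-distance to $\partial M$ near $\partial M$. The Euclidean signed distance, positive inside, is $r$. The Euclidean unit normal and surface measure are $n_y$ and $dy$.

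Let $H^\sigma_M$ consist of the elements of $H^\sigma(\R^d)$ supported in $M$, and put $\cH=H_M^{-1/2}$. Functions on $M$ are placed in $\cH$ by extension by zero; by Sobolev embedding $d_M^{-1/2}C(M)\subset\cH$. Extend $g$ to a slightly larger simple domain, extend $a$ by zero, and call the resulting transform $I_{a,1}$. With a cut-off $\chi_0$ equal to $1$ near $M$, set $P=\sqrt{\det g}\,\chi_0I_{a,1}^*I_{a,1}\chi_0$. This is a non-negative classical pseudo-differential operator ($\Psi$DO) of order $-1$. Its principal symbol $p_0$ is even, and positive over $M$ \cite[Section 4]{MNP}. For the Radon transform $p_0=4\pi/|\xi|$.

By \cite[Theorems 2.2 and 4.4]{MNP}, $I_a^*I_a$ is a bijection $d_M^{-1/2}C^\infty(M)\to C^\infty(M)$, and an isomorphism of $\cH$ onto its dual $H^{1/2}(M)$. Being non-negative it is therefore coercive:
\begin{equation}\label{coer}
\|I_af\|_\mu^2=(Pf,f)\asymp\|f\|^2_{H^{-1/2}},\qquad f\in\cH .
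\end{equation}
For $\psi\in C^\infty(M)$ put
\[
\tp=(I_a^*I_a)^{-1}\psi,\qquad \cI_\psi=\|I_a\tp\|_\mu^2,\qquad b_\psi=\big(\sqrt{\pi r}\,\tp\big)\big|_{\partial M}.
\]
Then $\langle f,\psi\rangle=\langle I_af,I_a\tp\rangle_\mu$, and $\cI_\psi$ is the information bound for this functional.

Given a Hilbert space $V$ continuously embedded in $\cH$, a signal $f\in\cH$ and $\eta>0$, let
\[
f_\eta=\arg\min_{v\in V}\big\{\|I_a(f-v)\|_\mu^2+\eta^2\|v\|_V^2\big\},\qquad B_\eta(f,\psi)=\langle f-f_\eta,\psi\rangle .
\]
Thus $-B_\eta$ is the bias of the plug-in Tikhonov estimator of $\langle f,\psi\rangle$.

Fix $s>d/2$ and $\kappa>0$. The Mat\'ern process of order $s$ has covariance operator $\Lambda=(\kappa^2-\Delta)^{-s}$ on $\R^d$. The RKHS of its restriction to $M$ is $V_s=H^s(M)$, where $\|f\|_{V_s}^2$ is the least value of $(\Lambda^{-1}\bar f,\bar f)$ over extensions $\bar f$ of $f$. For the minimising extension, $\zeta_f=\Lambda^{-1}\bar f$ is the unique element of $H_M^{-s}$ with $\Lambda\zeta_f=f$ on $M^\circ$, and $\langle f,v\rangle_{V_s}=(\zeta_f,\bar v)$ for any extension $\bar v$ of $v$.

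Put $\cE_\sigma=d_M^\sigma C^\infty(M)$, extended by zero, for $\sigma>-1$. Let $\cE_{\sigma-1}$ be the span of the images of $\cE_\sigma$ under first order differential operators. The operator $\Lambda$ is elliptic with an even symbol, so its transmission type and factorisation index are $-s$. By \cite[Proposition 1 and Theorem 2]{Gr}, $f\mapsto\zeta_f$ is then a bijection $C^\infty(M)\to\cE_{-s}$. Each smooth $f$ therefore has a boundary coefficient $c_f\in C^\infty(\partial M)$, defined by
\begin{equation}\label{cf}
\zeta_f=c_f\,\partial_r^{\,j}\frac{r_+^{\,j-s}}{\Gamma(j+1-s)}\quad\text{modulo }\cE_{1-s},\qquad j=\lfloor s\rfloor .
\end{equation}
Here $c_f$ is extended to a smooth function supported near $\partial M$. By the two bijections, $b_\psi$ and $c_f$ can each be any smooth function on $\partial M$.

\begin{Theorem}\label{bias}
Let $V=V_s$.

a) For all $f,\psi\in C^\infty(M)$,
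\[
\lim_{\eta\to0}\eta^{-\frac{2s+3}{2s+1}}B_\eta(f,\psi)=\cB(f,\psi):=\frac12\tan\Big(\frac{\pi}{2s+1}\Big)\int_{\partial M}b_\psi(y)\,c_f(y)\,p_0(y,n_y)^{\frac{2s-1}{4s+2}}\,dy .
\]

b) The set of $\psi$ with $b_\psi\not\equiv0$ is open and dense in $C^\infty(M)$. If $g$ is Euclidean and $a=0$, it meets $C_c^\infty(O)$ for every non-empty open $O\subset M^\circ$.

c) If $b_\psi\not\equiv0$, then $\cB(f,\psi)\ne0$ for all $f$ outside a closed hyperplane of $C^\infty(M)$, and $\cB(f,\psi)/\|f\|_{V_s}$ is unbounded over polynomials $f$. If moreover $s\notin\mathbb N$, then for every non-empty open $O\subset M^\circ$ some $f\in C_c^\infty(O)$ has $\cB(f,\psi)\neq0$.
\end{Theorem}

\begin{Remark}[An explicit example]\label{example}
On the Euclidean unit ball with $a=0$, the transform of $(1-|x|^2)^{-1/2}$ is the constant $\pi$. Hence $b_\psi$ is a positive constant for $\psi=1$. Take $d=3$ and $s=2$, so that the prior covariance is a multiple of $e^{-\kappa|x-y|}$. The minimising extension of $f=1$ is $e^{-\kappa(|x|-1)}(1+\kappa-\kappa/|x|)$: this function solves $(\kappa^2-\Delta)^2\bar f=0$ outside $M$ and joins $f$ in $C^1$. The coefficient $c_f$ is the jump of its second radial derivative, so $c_f=\kappa^2+2\kappa$ and $\cB(1,1)>0$.
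\end{Remark}

\begin{Remark}[Attenuation at the boundary]
The support condition on $a$ is not stated in \cite{MNP}. It ensures the equality in \eqref{coer}, on which the proofs there rely, and some such condition is needed. On the flat disc with constant $a\neq0$ and $f=(1-|x|^2)^{-1/2}$, direct integration gives
\[
I_a^*I_af(x)=\pi\int_{S^1}e^{a\,x\cdot v+2am}\,\mathrm I_0(am)\,dv,\qquad m=\big(1-|x|^2+(x\cdot v)^2\big)^{1/2},
\]
with $\mathrm I_0$ the modified Bessel function. The part odd in $m$ makes the radial derivative diverge logarithmically as $|x|\to1$, so $I_a^*I_af\notin C^1(M)$.
\end{Remark}

\subsection{Gaussian priors and the choice of their amplitude}\label{sprior}

Let $h$ be a centred Gaussian random element of $\cH$ with RKHS $V$, and take the law of $f=\tau h$ as prior in \eqref{model}. The posterior mean is the Tikhonov regulariser with parameter $\eta=\eps/\tau$. We consider three choices of the amplitude $\tau$.

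\begin{itemize}
\item[(R)] \emph{Rescaling.} $\tau=\tau_0\,\eps^{d/(2s+1+d)}$ for a constant $\tau_0>0$. This is the standard rescaling of a prior with RKHS $H^s$ when the forward map gains half a derivative \cite{N}.
\item[(E)] \emph{Empirical Bayes.} $\tau$ maximises the marginal likelihood over a fixed interval $[0,T]$, $T\ge1$, and is substituted into the posterior. In this case put $\vartheta=0$.
\item[(H)] \emph{Hierarchical Bayes.} $\tau$ has a positive continuous prior density $\varpi$ on $(0,\infty)$. We require that $\varpi(\tau)\le C\varpi(2\tau)$ for $\tau\le1$, and that $\tau^2\log\varpi(\tau)\to-\vartheta/2$ as $\tau\to0$, for some $0\le\vartheta<\infty$.
\end{itemize}

Half-Cauchy, exponential and log-normal densities satisfy (H) with $\vartheta=0$. The conjugate gamma priors on $\tau^{-2}$ satisfy it with $\vartheta>0$.

The data are generated by \eqref{model} with a fixed $f=f_0$, and have law $P_{f_0}^Y$. For a non-zero $\psi\in C^\infty(M)$, the statistic
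\[
\hat\Psi=\langle Y,I_a\tp\rangle_\mu\sim\mathcal N\big(\langle f_0,\psi\rangle,\eps^2\cI_\psi\big)
\]
is efficient. The Bernstein--von Mises property is the weak convergence
\begin{equation}\label{bvm}
\mathcal L\big(\eps^{-1}(\langle f,\psi\rangle-\hat\Psi)\,\big|\,Y\big)\to\mathcal N(0,\cI_\psi)\qquad(\eps\to0).
\end{equation}
All limits of posterior laws are in $P^Y_{f_0}$-probability. We write $C_\eps$ for the equal-tailed credible interval for $\langle f,\psi\rangle$ of level $1-\alpha\in(0,1)$. Its coverage is $P^Y_{f_0}(\langle f_0,\psi\rangle\in C_\eps)$.

\subsection{Asymptotics of the posterior distribution}\label{spost}

Put $\varrho=2d/(2s+1)<2$ and
\[
A=(2\pi)^{-d}\operatorname{vol}\{(x,\xi)\in M\times\R^d:p_0(x,\xi)>|\xi|^{2s}\},\qquad A_*=\Gamma(2-\tfrac\varrho2)\Gamma(1+\tfrac\varrho2)A .
\]
Our main statistical result gives the limit of the posterior when the weight is omitted.

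\begin{Theorem}\label{main}
Let $h$ be the Mat\'ern process of order $s>d/2$, and let $f_0,\psi\in C^\infty(M)$ be non-zero. Choose $\tau$ by (R), (E) or (H). In the last two cases define $\tau_0$ by $\tau_0^{2+\varrho}=(\|f_0\|_{V_s}^2+\vartheta)/A_*$. Put
\[
\Theta=\tau_0^{-\frac{2s+3}{2s+1}}\,\cB(f_0,\psi).
\]

a) If $d=2$, then
\[
\mathcal L\big(\eps^{-1}(\langle f,\psi\rangle-\hat\Psi)\,\big|\,Y\big)\to\mathcal N(-\Theta,\cI_\psi).
\]
The coverage of $C_\eps$ tends to $\Pr(|Z-\Theta\cI_\psi^{-1/2}|\le z)$, where $Z\sim\mathcal N(0,1)$ and $\Pr(|Z|\le z)=1-\alpha$.

b) If $d\ge3$, then $\mathcal L\big(\eps^{-\frac{2s+3}{2s+1+d}}\langle f-f_0,\psi\rangle\,\big|\,Y\big)$ tends to the point mass at $-\Theta$. If $\cB(f_0,\psi)\ne0$, the coverage of $C_\eps$ tends to zero.
\end{Theorem}

\begin{Remark}[Every coverage occurs]
By Theorem \ref{bias}, \eqref{bvm} fails for generic $\psi$ and $f_0$. For $d=2$, in cases (E) and (H),
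\[
\Theta=\sqrt{A_*}\;\cB(f_0,\psi)\big/\big(\|f_0\|_{V_s}^2+\vartheta\big)^{1/2}.
\]
Suppose $b_\psi\not\equiv0$. In all three cases $\Theta$ is then an odd, unbounded function of the non-zero polynomial $f_0$, continuous on finite-dimensional subspaces. So for $d=2$ every number in $(0,1-\alpha]$ is the limiting coverage at some polynomial.
\end{Remark}

\begin{Remark}[Other deterministic amplitudes]
Let $\cB(f_0,\psi)\neq0$ and let $\tau$ be deterministic with $\eps/\tau\to0$. By \eqref{post}, \eqref{mean} and Lemma \ref{basic}(ii) below, \eqref{bvm} holds if and only if $\tau/\eps^{2/(2s+3)}\to\infty$. In particular a fixed amplitude is harmless for smooth signals.
\end{Remark}

The weight removes the bias. The next theorem extends \cite[Theorem 2.5]{MNP} to data-driven amplitudes, and needs no condition on the concentration function.

\begin{Theorem}\label{weighted}
Let $h=d_M^{-1/2}G$, where $G$ is a centred Gaussian element of $C(M)$ whose RKHS contains $C^\infty(M)$. Choose $\tau$ by (E) or (H). Then \eqref{bvm} holds for all non-zero $f_0\in\cH$ and $\psi\in C^\infty(M)$, and the coverage of $C_\eps$ tends to $1-\alpha$.
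\end{Theorem}

At a fixed amplitude, \cite[Theorem 2.5]{MNP} allows signals $d_M^{-1/2}h_0$ with $h_0$ merely continuous. Our last result shows that the exponent $-1/2$ cannot be increased there, whichever stationary process is used.

\begin{Theorem}\label{stationary}
Let $M$ be the unit ball, with $g$ and $a$ as in Condition \ref{geo}, and let $b_\psi\not\equiv0$. Let $G$ be a centred stationary Gaussian process on $\R^d$ with continuous paths. Suppose its spectral measure $\mathsf m$ satisfies $\int|\xi|^{2\beta}d\mathsf m<\infty$ for some $\beta\ge0$; this always holds for $\beta=0$. Take the law of $d_M^\gamma G$ as prior, where $\gamma>-1/2$. Then there is $h_0\in C^{\beta+d/2-1}(M)$ such that, for $f_0=d_M^\gamma h_0$,
\[
\liminf_{\eps\to0}P^Y_{f_0}\big(\langle f_0,\psi\rangle\in C_\eps\big)=0 .
\]
\end{Theorem}

\section{Proofs for Section \ref{spost}}\label{pstat}

\subsection{The posterior and the marginal likelihood}

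Let $u_\eta$ be the minimiser, and $K_\eta$ the minimum, of
\[
F_\eta(u)=\|I_a(\tp-u)\|_\mu^2+\eta^2\|u\|_V^2,\qquad u\in V .
\]
The Euler equations for $f_\eta$ and $u_\eta$ give $\langle I_af_\eta,I_a\tp\rangle_\mu=\langle I_af,I_au_\eta\rangle_\mu$, and then
\begin{equation}\label{euler}
B_\eta(f,\psi)=\langle I_af,I_a(\tp-u_\eta)\rangle_\mu,\qquad B_\eta(\tp,\psi)=K_\eta,\qquad B_\eta(f,\psi)=\eta^2\langle f,u_\eta\rangle_V\ \text{ if } f\in V.
\end{equation}

The map $I_a:V\to L^2_\mu$ is injective and Hilbert--Schmidt. Write its singular value decomposition as $I_av_k=\sigma_ke_k$, with $\sigma_k$ non-increasing, and put
\[
x_k=\langle I_af_0,e_k\rangle_\mu,\quad \psi_k=\langle I_a\tp,e_k\rangle_\mu,\quad Y_k=\langle Y,e_k\rangle_\mu=x_k+\eps\xi_k,\quad w_k=\frac{\sigma_k^2}{\sigma_k^2+\eta^2}.
\]
The $\xi_k$ are independent standard normal variables, and $\eta=\eps/\tau$ throughout. Given $\tau$, the $\langle I_af,e_k\rangle_\mu$ are independent $\mathcal N(0,\tau^2\sigma_k^2)$ under the prior. Hence
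\begin{equation}\label{post}
\langle f,\psi\rangle\,|\,Y,\tau\ \sim\ \mathcal N\Big(\sum w_k\psi_kY_k,\ \eps^2\sum w_k\psi_k^2\Big).
\end{equation}
Since $I_a(f_0)_\eta=\sum w_kx_ke_k$, the mean in \eqref{post} has expectation $\langle f_0,\psi\rangle-B_\eta(f_0,\psi)$. The marginal log-likelihood is $\ell(\eta)=\frac12\sum\big(\eps^{-2}w_kY_k^2+\log(1-w_k)\big)$, so
\begin{equation}\label{score}
\eta\ell'(\eta)=\sum w_k-Q(\eta),\qquad Q(\eta)=\eps^{-2}\sum w_k(1-w_k)Y_k^2 .
\end{equation}

In Theorems \ref{main} and \ref{weighted}, $V$ contains $C_c^\infty(M^\circ)$ and so is dense in $\cH$. Then $\sum w_k\psi_k^2\to\cI_\psi$ as $\eta\to0$, and
\begin{equation}\label{mean}
\hat\Psi-\sum w_k\psi_kY_k=\sum(1-w_k)\psi_kY_k=B_\eta(f_0,\psi)+\eps\sum(1-w_k)\psi_k\xi_k .
\end{equation}
To prove those theorems we let $\eps\to0$ along an arbitrary sequence and argue almost surely. In particular we may assume that $\sum\psi_k\xi_k$ and $\sum\sigma_k^2\xi_k^2$ converge, and that $n^{-1}\sum_{k\le n}\xi_k^2\to1$.

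\begin{Lemma}\label{basic}
Let $V$ be dense in $\cH$ and $f_0\neq0$.

(i) For each $\eta_0>0$ there is $c>0$ such that, for small $\eps$, $\eta\ell'(\eta)\le-c(\eps\eta)^{-2}$ for all $\eta\ge\eta_0$.

(ii) As $\eta\to0$, $\sum(1-w_k)\psi_k\xi_k\to0$ and $\eta^2\sum w_k(1+\xi_k^2)\to0$.
\end{Lemma}

\begin{proof}
Some $x_i$ is non-zero. For $\eta\ge\eta_0$ we have $Q(\eta)\ge(\eps\eta)^{-2}Y_i^2\sigma_i^2(1+\sigma_i^2/\eta_0^2)^{-2}$ and $\sum w_k\le\eta^{-2}\sum\sigma_k^2$. This gives (i). The first limit in (ii) follows by Abel summation, because $1-w_k\in[0,1]$ is monotone in $k$ and tends to $0$ for each $k$. The second follows by dominated convergence, because $\eta^2w_k\le\min(\eta^2,\sigma_k^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{Lemma}\label{weyl}
For $V=V_s$ we have $\#\{k:\sigma_k>t\}\sim At^{-\varrho}$ as $t\to0$.
\end{Lemma}

\begin{proof}
We use the Weyl law of \cite{BS}. Consider a non-negative classical $\Psi$DO of order $-m<0$, with principal symbol $q_0$ and with kernel compactly supported up to a Schwartz function. Then the number of its eigenvalues above $t$ is $\big((2\pi)^{-d}\operatorname{vol}\{q_0>1\}+o(1)\big)t^{-d/m}$.

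The $\sigma_k$ are the non-zero singular values of $X=I_a1_M\Lambda^{1/2}$ on $L^2(\R^d)$. Let $X_\chi=I_a\chi\Lambda^{1/2}$, where $\chi\in C_c^\infty(M^\circ)$ and $0\le\chi\le1$. The Weyl law applies to $X_\chi^*X_\chi=\Lambda^{1/2}\chi P\chi\Lambda^{1/2}$, with a constant that tends to $A$ as $\chi\uparrow1_M$. Moreover
\[
X-X_\chi=\big[I_a(1_M-\chi)\big]\big[\tilde\chi\Lambda^{1/2}\big],
\]
where $\tilde\chi\in C_c^\infty(\R^d)$, $0\le\tilde\chi\le1$, equals $1$ on the support of $1_M-\chi$. By the Weyl law for $P$, the $k$th singular value of the first factor is at most $Ck^{-1/(2d)}$, uniformly in $\chi$. That of the second is $(\delta+o(1))k^{-s/d}$, where $\delta\to0$ as the support of $\tilde\chi$ shrinks to $\partial M$. Ky Fan's inequalities $\sigma_{k+l-1}(X_1X_2)\le\sigma_k(X_1)\sigma_l(X_2)$ and $\sigma_{k+l-1}(X_1+X_2)\le\sigma_k(X_1)+\sigma_l(X_2)$ now allow us to let $\chi\uparrow1_M$.
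\end{proof}

\begin{Lemma}\label{amp}
Let $\tau_*=\tau_0\eps^{d/(2s+1+d)}$. In case (E), $\tau/\tau_*\to1$. In case (H), the posterior law of $\tau/\tau_*$ tends to the point mass at $1$.
\end{Lemma}

\begin{proof}
Write $x_k=\sigma_kf_k$, so that $\sum f_k^2=\|f_0\|_{V_s}^2=:F$. Then
\[
Q=\tau^{-2}\sum w_k^2f_k^2+2\tau^{-1}\sum w_k^{3/2}(1-w_k)^{1/2}f_k\xi_k+\sum w_k(1-w_k)\xi_k^2 .
\]
Lemma \ref{weyl} and the law of large numbers give $\sum_{\sigma_k>t}\xi_k^2\sim At^{-\varrho}$. Now $w_k>w$ exactly when $\sigma_k>\eta\sqrt{w/(1-w)}$. So for $i=1,2$, dominated convergence gives, as $\eta\to0$,
\[
\sum w_k^i\xi_k^2\sim\sum w_k^i\sim A\eta^{-\varrho}\int_0^1i\,w^{i-1-\varrho/2}(1-w)^{\varrho/2}\,dw .
\]
For $i=2$ the right side is $A_*\eta^{-\varrho}$. The middle term of $Q$ is $o(\tau^{-1}\eta^{-\varrho/2})$, by Cauchy--Schwarz and $\sum(1-w_k)f_k^2\to0$. Therefore
\[
\tau\frac{d}{d\tau}\ell(\eps/\tau)=(F+o(1))\tau^{-2}-(A_*+o(1))\eta^{-\varrho},
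\]
where the $o(1)$ terms tend to $0$ as $\eta\to0$, uniformly in $\eps$.

Fix $\delta\in(0,1/4)$, and let $\vartheta'=(1-\delta')\vartheta$ with $\delta'>0$ small. Put $L(\tau)=\ell(\eps/\tau)-\vartheta'/(2\tau^2)$ and $x=\tau/\tau_*$. By the definition of $\tau_0$,
\[
\tau L'(\tau)=\tau_*^{-2}\big[(F+\vartheta'+o(1))x^{-2}-(F+\vartheta+o(1))x^{\varrho}\big].
\]
Use this for $\eta\le\eta_0$, with $\eta_0$ small, and Lemma \ref{basic}(i) for $\eta\ge\eta_0$. For small $\eps$, it follows that $L$ increases on $\{x\le1-\delta\}$ and decreases on $\{x\ge1+\delta\}$. This settles (E). It also follows that $|\tau L'|\ge c\tau_*^{-2}$ on $\{\delta\le|x-1|\le3\delta\}$, with $c$ independent of $\delta'$.

In case (H) the posterior density of $\tau$ is proportional to $e^L\tilde\varpi$, where $\tilde\varpi=\varpi e^{\vartheta'/(2\tau^2)}$ is integrable. The values of $L$ on $\{x\ge1+3\delta\}$ lie at least $c'\tau_*^{-2}$ below those on $\{1+\delta\le x\le1+2\delta\}$. The latter interval has $\tilde\varpi$-mass at least $\exp(-(2\delta'\vartheta+o(1))\tau_*^{-2})$. If $2\delta'\vartheta<c'$, the posterior mass of $\{x\ge1+3\delta\}$ thus tends to $0$. The same argument applies to $\{x\le1-3\delta\}$.
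\end{proof}

In all three cases we may now assume that $\tau/\tau_*\to1$. By Theorem \ref{bias}a and Lemma \ref{basic}(ii), the quantity \eqref{mean} is then
\[
(\Theta+o(1))\,\eps^{\frac{2s+3}{2s+1+d}}+o(\eps),
\]
and the variance in \eqref{post} is $\eps^2(\cI_\psi+o(1))$. The exponent of $\eps$ is $1$ for $d=2$ and less than $1$ for $d\ge3$. Both posterior limits follow, and with them the convergence of the posterior quantiles. For $d=2$ the end points of $C_\eps$ are $\hat\Psi+\eps(-\Theta\pm z\cI_\psi^{1/2}+o(1))$. For $d\ge3$ both are $\langle f_0,\psi\rangle-(\Theta+o(1))\eps^{(2s+3)/(2s+1+d)}$. This gives the statements about coverage. \qed

\subsection{Proof of Theorem \ref{weighted}}

Here $\tp\in V$, so $\sum\psi_k^2/\sigma_k^2=\|\tp\|_V^2$. Since $\sigma_k^2(1-w_k)^2=\eta^2w_k(1-w_k)$, Cauchy--Schwarz gives
\[
\Big|\sum(1-w_k)\psi_kY_k\Big|\le\eps\|\tp\|_V\big(\eta^2Q(\eta)\big)^{1/2}.
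\]
By \eqref{post} and \eqref{mean}, it suffices to show that $\eta\to0$ and $\eta^2Q(\eta)\to0$, in posterior probability in case (H). This holds uniformly on $\{\tau\ge1\}$, because there $\eta\le\eps$ and
\[
\eta^2Q(\eta)\le2\sum(1-w_k)x_k^2+2\eta^2\sum w_k\xi_k^2 .
\]

In case (E), $\eta\to0$ by Lemma \ref{basic}(i). A maximiser with $\tau<1$ is then a critical point, so $\eta^2Q=\eta^2\sum w_k\to0$ by \eqref{score}.

In case (H), fix $\eta_0>0$. By Lemma \ref{basic}(i), $\ell\le\ell(\eta_0/2)-c\eps^{-2}$ on $[\eta_0,\infty)$ for small $\eps$. Choose $\eta_1<\eta_0/4$ with $2\vartheta\eta_1^2<c$. By the same lemma, eventually $\ell\ge\ell(\eta_0/2)$ on $[\eta_1,2\eta_1]$. This range of $\eta$ has prior mass at least $\exp(-(2\vartheta\eta_1^2+o(1))\eps^{-2})$. Hence the posterior mass of $\{\eta\ge\eta_0\}$ tends to $0$.

It remains to bound the mass of $\mathcal A=\{\tau\le1:\eta\le\eta_0,\ \eta^2Q(\eta)>\delta\}$ for fixed $\delta>0$. Let $\tau\in\mathcal A$ and $\eta'\in[\eta/2,\eta]$. Then $Q(\eta')\ge Q(\eta)/4>\delta/(4\eta^2)$, while $\sum w_k(\eta')\le\delta/(8\eta^2)$ if $\eta_0$ is small. By \eqref{score}, $\ell(\eta/2)-\ell(\eta)\ge\delta\log2/(8\eta_0^2)$. Therefore
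\[
\int_{\mathcal A}e^{\ell(\eps/\tau)}\varpi(\tau)\,d\tau\le C\,2^{-\delta/(8\eta_0^2)}\int_0^\infty e^{\ell(\eps/2\tau)}\varpi(2\tau)\,d\tau .
\]
So $\mathcal A$ has posterior mass at most $C2^{-\delta/(8\eta_0^2)}$, which tends to $0$ with $\eta_0$. \qed

\subsection{Proof of Theorem \ref{stationary}}

Here $\tau=1$ and $\eta=\eps$. By \eqref{post}, the posterior variance and the sampling variance of the posterior mean are both at most $\eps^2\cI_\psi$. It thus suffices to find $h_0$ with $\limsup|B_\eps(d_M^\gamma h_0,\psi)|/\eps=\infty$. Put $m=\beta+\gamma+(d+1)/2$.

We first show that $K_\eps^m/\eps\to\infty$. Take a non-zero $0\le\varphi\in C_c^\infty(1,2)$ and an integer $i>\beta+(d-1)/2$. For small $\lambda$ set
\[
\phi_\lambda(x)=|x|^{1-d}\,b_\psi(x/|x|)\,\varphi^{(i)}\big((1-|x|)/\lambda\big),\qquad \Phi_\lambda=(\lambda/d_M)^\gamma\phi_\lambda .
\]
By stationary phase, the Fourier transform of $b_\psi\,dy$ and all its derivatives are $O(|\xi|^{-(d-1)/2})$. Integrating by parts zero or $i$ times in the radius gives
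\[
|\hat\phi_\lambda(\xi)|\le C\lambda|\xi|^{-(d-1)/2}\min\big(1,(\lambda|\xi|)^i\big).
\]
Thus $\lambda^{-d-1-2\beta}|\hat\phi_\lambda|^2$ is bounded by $C|\xi|^{2\beta}$ and tends to $0$ pointwise. By dominated convergence, $(d_M^\gamma G,\Phi_\lambda)$ has standard deviation $o(\lambda^m)$. Hence $|(u,\Phi_\lambda)|\le o(\lambda^m)\|u\|_V$ for $u\in V$.

Interpolation between $L^2$ and $H^1$ gives $\|\Phi_\lambda\|_{H^{1/2}}=O(1)$. Also $(\tp,\Phi_\lambda)\ge c\lambda^{1/2}$, because $\int t^{-1/2-\gamma}\varphi^{(i)}(t)\,dt>0$ when $\gamma>-1/2$. Writing $\tp=(\tp-u_\eps)+u_\eps$ and using \eqref{coer}, we obtain
\[
c\lambda^{1/2}\le K_\eps^{1/2}\big(C+\eps^{-1}o(\lambda^m)\big).
\]
Take $\lambda^m=N\eps$ with $N$ fixed. Then $\liminf K_\eps^m/\eps\ge(c/C)^{2m}N$, and $N$ is arbitrary.

Next take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, with $\int_0^\infty t^{-1/2}\chi(t)\,dt=0$. Put $v_\lambda=(1-\chi(r/\lambda))\tp$. Lemma \ref{layer} below, and direct differentiation, give
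\[
\|I_a(\tp-v_\lambda)\|_\mu\le C\lambda^{1/2},\qquad\|d_M^{-\gamma}v_\lambda\|_{C^{\beta+d/2-1}}\le C\lambda^{1-m}.
\]
By \eqref{euler}, $B_\eps(v_\lambda,\psi)\ge K_\eps-C(\lambda K_\eps)^{1/2}$. This is at least $K_\eps/2$ when $\lambda$ is a small fixed multiple of $K_\eps\le\cI_\psi$. So the functional $h_0\mapsto B_\eps(d_M^\gamma h_0,\psi)/\eps$ on $C^{\beta+d/2-1}(M)$ has norm at least $cK_\eps^m/\eps\to\infty$. The uniform boundedness principle provides $h_0$. \qed

\section{Proofs for Section \ref{sbias}}\label{pbias}

\subsection{Outline of the argument}

In this section $V=V_s$, $j=\lfloor s\rfloor$, $\omega=2s+1$ and $\eta=\lambda^{s+1/2}$. Note that $s>1$. By \eqref{euler} we must find the asymptotics of $\langle f,u_\eta\rangle_V$.

The minimiser $u_\eta$ smooths out the singularity of $\tp$ in a boundary layer of width $\lambda$. Section \ref{slayer} shows that on such a layer the quadratic forms involved become one-dimensional. Section \ref{shalf} solves the one-dimensional problem and its dual. In Section \ref{sproof} the two solutions are used as trial functions on $M$. The duality gap between them controls the distance to $u_\eta$ in the norm
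\[
\|v\|_\eta^2=\|I_av\|_\mu^2+\eta^2\|v\|_V^2 ,
\]
and the following lemma shows that this is enough.

\begin{Lemma}\label{trace}
For $f\in C^\infty(M)$ there is $C$ such that $\eta|\langle f,v\rangle_V|\le C\lambda^{1/2}\|v\|_\eta$ for all $v\in V$ and $\lambda\le1$.
\end{Lemma}

\begin{proof}
The space $\cE_{j-s}$ lies in the Besov space $B^{j-s+1/2}_{2,\infty}(\R^d)$, because a localisation of $t_+^{j-s}$ has Fourier transform $O(|\xi|^{s-j-1})$. Hence $\zeta_f\in\cE_{-s}\subset B_{2,\infty}^{1/2-s}$. Let $\bar v$ be the image of $v$ under an extension operator that is bounded on all Sobolev spaces \cite{Ry}. Splitting the Littlewood--Paley sum for $(\zeta_f,\bar v)$ at frequency $1/\lambda$ gives
\[
|(\zeta_f,\bar v)|\le C\lambda^{-s}\|\bar v\|_{H^{-1/2}}+C\lambda^{1/2}\|\bar v\|_{H^s}\le C\lambda^{-s}\|v\|_{\cH}+C\lambda^{1/2}\|v\|_V .
\]
Multiply by $\eta$ and use \eqref{coer}.
\end{proof}

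\subsection{Quadratic forms on a boundary layer}\label{slayer}

Let $\rho\in C^\infty(\R^d)$ be positive on $M^\circ$ and negative outside $M$, with $d\rho\ne0$ on $\partial M$. For functions on $\R$ put $|\Phi|_\sigma^2=(2\pi)^{-1}\int|\xi|^{2\sigma}|\hat\Phi(\xi)|^2d\xi$.

\begin{Lemma}\label{layer}
Let $X$ be a classical $\Psi$DO of order $2\sigma\in\R$ with even principal symbol $x_0$. Let $\phi\in C_c^\infty(\R^d)$ be real, and let $\Phi\in L^1(\R)$ be real, compactly supported and such that $|\Phi|_\sigma<\infty$. Then $v_\lambda=\phi\,\Phi(\rho/\lambda)$ satisfies
\[
\lim_{\lambda\to0}\lambda^{2\sigma-1}(Xv_\lambda,v_\lambda)=|\Phi|_\sigma^2\int_{\partial M}x_0(y,d\rho)\,\phi(y)^2\,\frac{dy}{|d\rho|}.
\]
\end{Lemma}

\begin{proof}
First work in $\R^{d-1}_y\times\R_\rho$, with $v_\lambda=\chi(y)\Phi(\rho/\lambda)$ and $\chi\in C_c^\infty$. The map $T_\lambda v(y,t)=\lambda^{1/2}v(y,\lambda t)$ is unitary. By dominated convergence on the Fourier side,
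\begin{equation}\label{strong}
\lambda^{\sigma-1/2}\,T_\lambda\langle D\rangle^\sigma v_\lambda=\big(\lambda^2\langle D_y\rangle^2+D_t^2\big)^{\sigma/2}(\chi\otimes\Phi)\to\chi\otimes|D_t|^\sigma\Phi\quad\text{in }L^2 .
\end{equation}
In the same way $\|v_\lambda\|_{H^{\sigma-1}}=o(\lambda^{1/2-\sigma})$. So operators of order $2\sigma-1$ do not contribute to the limit.

Using a partition $\sum\varphi_i^2=1$ near $\partial M$, we may therefore replace $X$ by $\sum\varphi_iX\varphi_i$ and work in one chart $(y,\rho)$. Absorb $\phi$, the cut-off and the Jacobian into the operator, and write the result as $\langle D\rangle^\sigma X_0\langle D\rangle^\sigma$. Here $X_0$ has a classical symbol $q$ of order $0$, with even principal part $q_0$. The operators $T_\lambda X_0T_\lambda^{-1}$ are uniformly bounded on $L^2$. Their symbols $q(y,\lambda t,\xi',\xi_d/\lambda)$ converge boundedly, for $\xi_d\ne0$, to $q_0(y,0,0,1)$. Testing on Schwartz functions shows that they converge weakly to multiplication by this function. Together with \eqref{strong}, and $dx=dy\,d\rho/|d\rho|$ on $\partial M$, this proves the lemma.
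\end{proof}

\subsection{The problem on the half-line}\label{shalf}

For $\sigma>0$ and any integer $i>\sigma$, define
\[
J^\sigma\Phi(t)=\frac1{\Gamma(\sigma)}\int_0^t(t-x)^{\sigma-1}\Phi(x)\,dx,\qquad D^\sigma\Phi(t)=\frac{(-1)^i}{\Gamma(i-\sigma)}\int_t^\infty(x-t)^{i-\sigma-1}\Phi^{(i)}(x)\,dx,
\]
with $J^\sigma\Phi=0$ for $t<0$. These are the Fourier multipliers $(\mathrm i\xi)^{-\sigma}$, applied to $1_+\Phi=1_{(0,\infty)}\Phi$, and $(-\mathrm i\xi)^\sigma$. The model problem is to minimise $|E|_{-1/2}^2+|U|_s^2$, where $E=1_+((\pi t)^{-1/2}-U)$. The next lemma solves its Euler equations.

\begin{Lemma}\label{profile}
There are real $U,R\in C^\infty(0,\infty)$ such that, with $E=(\pi t)^{-1/2}-U$:

(i) $U\in C^{j+1}[0,1]$ and $R\in H^1(0,1)$;

(ii) for all $i\ge0$ and $t\ge1$, $E^{(i)}=O(t^{-c-i})$ if $c<3/2$, and $R^{(i)}=O(t^{-c-i})$ if $c<s+1$;

(iii) $\int_0^\infty E=0$, and $\int_0^\infty t^iR=0$ for integers $0\le i<s$;

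(iv) $J^{1/2}E=D^{1/2}R$ and $J^sR=D^sU$ on $(0,\infty)$;

(v) $D^{s-1}U(0)=\frac12\tan(\pi/\omega)$.
\end{Lemma}

\begin{proof}
Let $S$ be the double sine function with periods $1$ and $\omega$; see \cite[Section 1.2 and Appendix A]{KK}. It is meromorphic and real on $\R$. Its zeros are the points $-m-n\omega$ and its poles are the points $1+\omega+m+n\omega$, for integers $m,n\ge0$. It satisfies
\begin{equation}\label{S}
S(z+1)=\frac{S(z)}{2\sin(\pi z/\omega)},\qquad S(z+\omega)=\frac{S(z)}{2\sin\pi z},\qquad S(z)S(1+\omega-z)=1,
\end{equation}
and $|S(x+\mathrm iy)|\sim e^{\pi|y|(1+\omega-2x)/(2\omega)}$ as $|y|\to\infty$, locally uniformly in $x$. Put
\[
\mathsf r(z)=C_0\frac{S(z+\frac32)\,S(z+s+1)}{S(z+1)\,S(z+\omega)},\quad
\mathsf u(z)=C_0\frac{S(z+s)\,S(z+\omega+\frac12)}{S(z+\omega)\,S(z+\omega-1)},\quad
C_0=\frac{S(\frac12)S(\omega-\frac12)}{S(1)S(s+\frac12)} .
\]
Then $\mathsf r(-\frac12)=1$, and the second equation in \eqref{S} gives
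\begin{equation}\label{diff}
-\tan(\pi z)\,\mathsf u(z+\tfrac12)=\mathsf r(z-\tfrac12),\qquad\frac{\sin\pi z}{\sin\pi(z+s)}\,\mathsf r(z+s)=\mathsf u(z-s).
\end{equation}
The function $\mathsf r$ is holomorphic for $-1<\Re z<s+1$, and vanishes at the positive integers in this strip. The function $\mathsf u$ is holomorphic for $-2s<\Re z<3/2$ except at $z=1/2$, and $\mathsf u(1)=0$. By \eqref{diff} the pole at $1/2$ is simple, with residue $-1/\pi$. In vertical strips, $\Gamma\mathsf r$ and $\Gamma\mathsf u$ decay like a power of $|\Im z|$ times $e^{-\pi|\Im z|/\omega}$. This justifies the contour shifts and interchanges below.

Write $e_z(t)=\Gamma(z)t^{-z}$ and $[F]_c=\frac1{2\pi\mathrm i}\int_{\Re z=c}F(z)e_z\,dz$. Define $U=[\mathsf u]_{1/4}$ and $R=[\mathsf r]_{1/4}$. Moving the contours to the right gives
\[
E=-[\mathsf u]_c\quad(\tfrac12<c<\tfrac32),\qquad R=[\mathsf r]_c\quad(0<c<s+1).
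\]
This proves (ii), and (iii) follows by Mellin inversion. Moving them to the left shows that, near $0$, $U$ is a polynomial plus $O(t^c)$ for any $c<2s$, and $R$ is a constant plus $O(t^c)$ for any $c<1$. These bounds may be differentiated. Since $j+1<2s$, (i) follows.

For (iv) we use the beta integrals
\[
D^\sigma e_z=e_{z+\sigma}\quad(\Re z>0),\qquad J^\sigma e_z=\frac{\sin\pi(z-\sigma)}{\sin\pi z}\,e_{z-\sigma}\quad(0<\Re z<1).
\]
Together with \eqref{diff}, and $E=-[\mathsf u]_{3/4}$, they give
\[
J^{1/2}E=[\mathsf r(\cdot-\tfrac12)]_{1/4},\quad D^{1/2}R=[\mathsf r(\cdot-\tfrac12)]_{3/4},\quad J^sR=[\mathsf u(\cdot-s)]_{1/4-s},\quad D^sU=[\mathsf u(\cdot-s)]_{1/4+s}.
\]
No pole lies between the first two contours. None lies between the last two either, because $\mathsf u(z-s)$ contains the factor $S(z)$, which cancels the poles of $\Gamma$. This proves (iv).

Finally $D^{s-1}U(0)=\int_0^\infty D^sU$, which by Mellin inversion equals
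\[
\mathsf u(1-s)=\frac{S(\frac12)S(\omega-\frac12)}{S(s+1)S(s+2)}\cdot\frac{S(s+\frac52)}{S(s+\frac12)} .
\]
By \eqref{S} we have $S(s+1)^2=1$ and
\[
S(\tfrac12)S(\omega-\tfrac12)=\frac{S(\frac12)}{S(\frac32)}=2\sin\frac\pi{2\omega},\qquad\frac1{S(s+1)S(s+2)}=2\cos\frac\pi{2\omega},\qquad\frac{S(s+\frac52)}{S(s+\frac12)}=\frac1{4\cos\frac\pi\omega}.
\]
The product is $\frac12\tan(\pi/\omega)$.
\end{proof}

To apply Lemma \ref{layer} we need profiles with compact support. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\chi_n(t)=\chi(2^{-n}t)$ for $n\ge1$.

\begin{Proposition}\label{approx}
There are real $U_n\in C^{j+1}(\R)$, vanishing near $-\infty$, and real $R_n\in H^1(\R)$ with the following properties. The functions $R_n$ and $E_n=1_+((\pi t)^{-1/2}-U_n)$ have compact support, and all terms in
\[
g_n:=|E_n|^2_{-1/2}+|U_n|_s^2+|R_n|_{1/2}^2+|1_+R_n|_{-s}^2-2\int_0^\infty(\pi t)^{-1/2}R_n(t)\,dt
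\]
are finite. As $n\to\infty$, $g_n\to0$ and $D^{s-1}U_n(0)\to\frac12\tan(\pi/\omega)$. Here $|U_n|_s$ means $\lim_i|\chi_iU_n|_s$.
\end{Proposition}

\begin{proof}
Let $l=\lceil s\rceil$. On $(0,\infty)$ set
\[
E_n=(\chi_nJ^1E)',\qquad U_n=(\pi t)^{-1/2}-E_n,\qquad R_n=(\chi_nJ^lR)^{(l)}.
\]
These agree with $E,U,R$ on $(0,2^n)$. The Fourier transforms of $E_n$ and $1_+R_n$ vanish at $0$ to order $1$ and $l$ respectively, so their negative norms in $g_n$ are finite. The limit of $D^{s-1}U_n(0)$ follows from Lemma \ref{profile}(v) by dominated convergence.

Fix $c$ with $\max(l,s+\frac12)<c<s+1$. By Lemma \ref{profile}(ii) and (iii), $J^1E=O(t^{-1/4})$ and $J^lR=O(t^{l-c})$, and these bounds may be differentiated. So, with $N=2^n$,
\[
E_{n+1}-E_n=N^{-5/4}\varphi_n'(t/N),\qquad R_{n+1}-R_n=N^{-c}\tilde\varphi_n^{(l)}(t/N),
\]
where $\varphi_n,\tilde\varphi_n$ are supported in $[1,4]$ and bounded in $C^\infty$. The $|\cdot|_\sigma$ norm of the first difference is $O(N^{-3/4-\sigma})$ for $\sigma\ge-1$. That of the second is $O(N^{1/2-c-\sigma})$ for $\sigma\ge-l$. Hence $J^{1/2}E_n$, $D^sU_n$, $D^{1/2}R_n$ and $J^sR_n$ are Cauchy in $L^2(0,\infty)$. Their pointwise limits are the four functions in Lemma \ref{profile}(iv). The same dyadic estimate for the tail $(\pi t)^{-1/2}$ shows that $D^s((1-\chi_i)U_n)\to0$ in $L^2(\R)$ as $i\to\infty$.

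It remains to extend $U_n$ and $R_n$ to $t<0$. The operator $D^\sigma$ maps $C_c^\infty(-\infty,0)$ to functions that vanish on $(0,\infty)$, and its image is dense in $L^2(-\infty,0)$. Indeed, let $\varphi\in C_c^\infty(-\infty,0)$ and let $i>\sigma$ be an integer. Then $D^{i-\sigma}\varphi$ is an $H^\sigma$-limit of elements of $C_c^\infty(-\infty,0)$, and $D^\sigma$ maps it to $\pm\varphi^{(i)}$; such derivatives are dense. We may therefore take any extensions of the required regularity that vanish near $-\infty$, and correct them by elements of $C_c^\infty(-\infty,0)$, so that $D^sU_n$ and $D^{1/2}R_n$ have norm at most $1/n$ in $L^2(-\infty,0)$. By Parseval's identity and Lemma \ref{profile}(iv),
\[
g_n=\|J^{1/2}E_n-D^{1/2}R_n\|_{L^2(\R)}^2+\|D^sU_n-J^sR_n\|^2_{L^2(\R)}\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{bias}}\label{sproof}

\emph{Part a).} Choose $\rho$ with $|d\rho|=p_0(y,n_y)^{1/\omega}$ on $\partial M$. Then $p_0(y,d\rho)=|d\rho|^{2s}$ there. Write $\tp=\phi\,(\pi\rho)^{-1/2}$ on $M^\circ$ with $\phi\in C_c^\infty(\R^d)$, so that $\phi=|d\rho|^{1/2}b_\psi$ on $\partial M$. Put $\Omega=\int_{\partial M}|d\rho|^{2s-1}\phi^2\,dy$. For fixed $n$ define the trial functions
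\[
u=\lambda^{-1/2}\phi\,U_n(\rho/\lambda),\qquad v=\lambda^{1/2}|d\rho|^{2s}\phi\,R_n(\rho/\lambda).
\]

We first bound $F_\eta(u)$ from above. We have $\tp-1_Mu=\lambda^{-1/2}\phi E_n(\rho/\lambda)$, to which Lemma \ref{layer} applies with $X=P$. It also applies to $\chi_i(\rho/\lambda)u$ with $X=\Lambda^{-1}$. For large $i$ the rest of $u$ is $(1-\chi_i(\rho/\lambda))\tp$. When $2^i\lambda\le1$, its $H^s$ norm is at most $C(2^i\lambda)^{-s}$, by differentiation and interpolation between positive integer orders. Letting $\lambda\to0$ and then $i\to\infty$ gives
\begin{equation}\label{upper}
\limsup_{\lambda\to0}\lambda^{-1}F_\eta(u)\le\Omega\big(|E_n|_{-1/2}^2+|U_n|_s^2\big).
\end{equation}

Next we bound $K_\eta$ from below. Let $\tilde P$ be a parametrix of $P$ near $M$, so that $\|P\tilde Pv-v\|_{H^{1/2}(M)}\le C\|v\|_{L^2}$. By \eqref{coer} and the Cauchy--Schwarz inequality for $P\ge0$, every $e\in\cH$ satisfies
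\[
|(e,v)|\le N_1\|I_ae\|_\mu,\qquad N_1=(\tilde P^*P\tilde Pv,v)^{1/2}+C\|v\|_{L^2}.
\]
Also $|(u_\eta,1_Mv)|\le N_2\,\eta\|u_\eta\|_V$, where $N_2=\eta^{-1}(\Lambda1_Mv,1_Mv)^{1/2}$. Writing $\tp=(\tp-u_\eta)+u_\eta$, we obtain
\[
K_\eta\ge2(\tp,v)-N_1^2-N_2^2 .
\]
Now $\|v\|_{L^2}=O(\lambda)$, and $\tilde P^*P\tilde P$ has principal symbol $1/p_0$ near $M$. Lemma \ref{layer} and the substitution $\rho=\lambda t$ therefore give
\begin{equation}\label{lower}
\liminf_{\lambda\to0}\lambda^{-1}K_\eta\ge\Omega\Big(2\int_0^\infty(\pi t)^{-1/2}R_n\,dt-|R_n|_{1/2}^2-|1_+R_n|^2_{-s}\Big).
\end{equation}
Since $\|u-u_\eta\|_\eta^2=F_\eta(u)-K_\eta$, the bounds \eqref{upper} and \eqref{lower} yield $\limsup\lambda^{-1}\|u-u_\eta\|_\eta^2\le\Omega g_n$. By \eqref{euler} and Lemma \ref{trace},
\begin{equation}\label{gap}
\limsup_{\lambda\to0}\big|\lambda^{-s-3/2}B_\eta(f,\psi)-\lambda^{s-1/2}(\zeta_f,u)\big|\le C(\Omega g_n)^{1/2},
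\end{equation}
with $C$ independent of $n$.

It remains to evaluate $(\zeta_f,u)$. On $M$ we have $|\nabla^iu|\le C_n(r+\lambda)^{-1/2-i}$ for $i\le j$. Elements of $\cE_{1-s}$ are sums of derivatives of order less than $j$ of elements of $\cE_{j-s}$. So \eqref{cf} gives
\[
(\zeta_f,u)=\frac{(-1)^j\lambda^{-1/2-j}}{\Gamma(j+1-s)}\int_M r^{j-s}c_f\,\phi\,(\partial_r\rho)^j\,U_n^{(j)}(\rho/\lambda)\,dx+O\Big(\int_0^1r^{j-s}(r+\lambda)^{1/2-j}dr\Big).
\]
The error term is $o(\lambda^{1/2-s})$. In the main term substitute $\rho=\lambda t$. The integrable function $t^{j-s}(1+t)^{-1/2-j}$ dominates, so
\[
\lambda^{s-1/2}(\zeta_f,u)\to D^{s-1}U_n(0)\int_{\partial M}c_f\,\phi\,|d\rho|^{s-1}dy=D^{s-1}U_n(0)\int_{\partial M}b_\psi\,c_f\,|d\rho|^{s-1/2}dy .
\]
Insert this in \eqref{gap} and let $n\to\infty$, using Proposition \ref{approx}. Part a) follows, since $\lambda^{s+3/2}=\eta^{(2s+3)/(2s+1)}$ and $|d\rho|^{s-1/2}=p_0(y,n_y)^{(2s-1)/(4s+2)}$.

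\emph{Part c).} By a) and the Banach--Steinhaus theorem, $\cB$ is continuous on $C^\infty(M)$ in each argument. So $Z=\cB(\cdot,\psi)$ is a distribution supported in $M$. It is non-zero because $c_f$ can be prescribed, which proves the first claim. If $f=\Lambda\varphi|_M$ with $\varphi\in C_c^\infty(M^\circ)$, then $\zeta_f=\varphi$ and $c_f=0$. Hence
\[
\Lambda Z=0\quad\text{on }M^\circ .
\]
Suppose $Z$ were bounded for the $V_s$ norm on polynomials. These are dense in $C^\infty(M)$, so $Z\in H_M^{-s}$. Then $Z=\zeta_0=0$, a contradiction.

The last claim is an instance of the antilocality of fractional powers \cite{Mu}; we include the heat kernel argument, as in \cite{FGKU}. Let $s\notin\mathbb N$ and suppose $Z=0$ on $O$. For $x\in O$, the function $H(t)=(e^{-t(\kappa^2-\Delta)}Z)(x)$ and its derivatives are $O(e^{-c/t})$ as $t\to0$. For every integer $i\ge0$, integration by parts gives
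\[
0=(\kappa^2-\Delta)^i\Lambda Z(x)=\frac1{\Gamma(s-i)}\int_0^\infty t^{s-i-1}H(t)\,dt .
\]
In the variable $1/t$ these integrals are the moments of an integrable, exponentially decaying function. Hence $H=0$. The real analytic function $e^{t\Delta}Z$ thus vanishes on $O$, so $Z=0$, a contradiction.

\emph{Part b).} We have $b_\psi\equiv0$ exactly when $\cB(f,\psi)=0$ for all $f$. Such $\psi$ form a closed subspace, which is proper because $b_\psi$ can be prescribed. If $g$ is Euclidean and $a=0$, then $I_a^*I_a$ is a constant multiple of $(-\Delta)^{-1/2}$ on $M$. Fix $f$ with $c_f=1$. The non-zero distribution $Z=\cB(f,\cdot)$ annihilates $I_a^*I_a\varphi$ for all $\varphi\in C_c^\infty(M^\circ)$, so $(-\Delta)^{-1/2}Z=0$ on $M^\circ$. The heat kernel argument applies with $\kappa=0$ and exponent $1/2$, because $H(t)=O(t^{-d/2})$ at infinity and $d\ge2$. It shows that $Z$ does not vanish on $O$. \qed

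\end{document}
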